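# Dimension reduction without a regression model or a known disease rate in the secondary analysis of case-control studies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Secondary analysis relates an outcome $Y$ to covariates $\mathbf X$ in the population from which a case-control sample was drawn. When the disease rate is unknown, existing methods rely on a parametric regression model or a rare disease approximation. We show that dimension reduction can replace both. Suppose that disease follows a logistic model, that $(\mathbf X,Y)$ has a positive density on a product set, and that the support of $\mathbf X$ is convex. Given its dimension, the central subspace of the source population is always identified. The disease rate, and with it the whole population, is identified exactly when $Y$ affects disease risk and the covariate risk direction lies outside that subspace. Under local smoothness, signal and tail conditions, and a baseline risk of at most $1/5$, we find the minimax rates for the subspace and the disease rate. With $N$ subjects, a fixed number $p$ of covariates and a disease rate of at most $\bar\pi$, the worst-case rate for the subspace is $N^{-1/2}+\bar\pi^{1/2}N^{-1/4}$. With enough smoothness, and $p$ growing at a power of $N$ below $1/2$, only the first term changes, to $(p/N)^{1/2}$, up to a logarithmic factor. The estimator is adaptive, but is not shown to be computationally efficient.

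**MSC 2020 subject classifications:** 62G05, 62C20.

**Keywords and phrases:** Biased samples, case-control study, central subspace, identifiability, minimax rate, secondary analysis.

## 1. Introduction

A case-control study samples diseased and non-diseased subjects separately. Logistic regression recovers the odds ratios from such data, but without further assumptions it cannot recover the intercept or the disease rate (Prentice and Pyke, 1979). This matters for *secondary analysis*, in which one recorded variable $Y$ is regressed on the others, $\mathbf X$. The target is the source population, a mixture of cases and controls whose mixing weight is the missing disease rate.

Most methods take that rate to be known or small, and specify a parametric regression (Jiang et al., 2006; Lin and Zeng, 2009; Wei et al., 2013; Tchetgen Tchetgen, 2014; Sofer et al., 2017). Ma and Carroll (2016) allowed an unknown rate and arbitrary errors, retaining a parametric mean. Liang et al. (2018) adapted their estimator to several covariates by means of dimension reduction. In that work the parametric mean supplies the identification, and the reduction is a working model for nuisance functions.

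In this paper the reduction supplies the identification, and there is no model for the mean. We assume that $Y$ depends on $\mathbf X$ through a few unknown linear combinations, in an unknown way, as in sufficient dimension reduction (Li, 1991; Cook, 1998; Ma and Zhu, 2012). Under a logistic disease model, giving the cases a wrong weight adds the covariate risk direction to the central subspace. We prove that at most one weight can remove it. This yields a necessary and sufficient condition for identifying the disease rate, and shows that the subspace is identified, given its dimension, even when the rate is not (Theorem 1). Two extensions cover nonlinear reductions and arbitrary disease mechanisms.

We then determine the cost of not knowing the rate. Under regularity conditions, one estimator attains the minimax rates at every disease rate and strength of identification allowed by those conditions (Theorems 2 and 3). The match is exact in order for fixed $p$. For smooth densities it holds up to a logarithm when $p$ grows somewhat more slowly than $N^{1/2}$.

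The closest identification results use independence among given variables. Gene-environment independence identifies the logistic intercept (Chatterjee and Carroll, 2005), and conditional or marginal independence among given features identifies mixture proportions (Hirose et al., 2026; Kanamori et al., 2026). Here the directions of independence are unknown and may change with the candidate weight. Our differencing argument descends from Darmois (1953) and from work on ridge functions (Diaconis and Shahshahani, 1984). The estimator combines minimum distance (Wolfowitz, 1957) with tests between convex hulls (Le Cam, 1973; Donoho and Liu, 1991). The model is not convex, and a main step is to show that it is locally convex up to an error of nearly second order.

## 2. Methodology

### 2.1. Background

Let $D=1$ for a case and $D=0$ for a control. In the source population, $(\mathbf X,Y)$ has a positive density on $\mathcal X\times\mathcal Y$ with respect to Lebesgue measure times a $\sigma$-finite measure $\mu$. Here $\mathcal X\subset\mathbb R^p$ is open and convex, and $\mu$ is not concentrated at one point. Thus $Y$ may be continuous or discrete. Except in Section 3.2 we assume

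$$
\mathrm{pr}(D=1\mid \mathbf X,Y)=H(\alpha_c+\boldsymbol\alpha_1^{\mathrm T}\mathbf X+\alpha_2Y),\qquad H(u)=e^u/(1+e^u).\tag{2.1}
$$

The disease rate is $\pi=\mathrm{pr}(D=1)$. We observe independent samples of sizes $N_0$ and $N_1$ from the control law $P_0$ and the case law $P_1$, and put $N=N_0+N_1$.

Write $\mathbf x_V=\Pi_V\mathbf x$ for the orthogonal projection onto a subspace $V$. The *central subspace* $S$ is the smallest $V$ such that $Y$ and $\mathbf X$ are independent given $\mathbf X_V$ in the source population. It exists because $\mathbf X$ has a positive density on a convex set (Cook, 1998, Proposition 6.4). Its dimension is denoted by $\ell$.

### 2.2. Reweighted Populations

The densities of $P_0$ and $P_1$ satisfy

$$
f_1/f_0=e^{z},\qquad z=\alpha_0+\boldsymbol\alpha_1^{\mathrm T}\mathbf x+\alpha_2y,\qquad \alpha_0=\alpha_c-\mathrm{logit}\,\pi .
$$

For $t\in[0,1]$, the law $P_t=(1-t)P_0+tP_1$ has density

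$$
f_t=f_0\exp\{K_t(z)\},\qquad K_t(z)=\log(1-t+te^z).\tag{2.2}
$$

Let $S_t$ be its central subspace, so that $S=S_\pi$.

The source populations that produce $(P_0,P_1)$ are exactly the laws $P_t$, $0<t<1$, with intercepts $\alpha_0+\mathrm{logit}\,t$. A quantity is *identified* within a class of populations if it takes the same value at all those $P_t$ that belong to the class.

## 3. Approach via Dimension Reduction

### 3.1. Identification

**Theorem 1.** *In the setting of Section 2.1, the following hold.*

*(a) The space $S_t+\mathrm{span}(\boldsymbol\alpha_1)$ does not depend on $t$, and $S_1=S_0$. If $\alpha_2=0$, then $S_t$ does not depend on $t$.*

*(b) If $\alpha_2\ne0$, at most one $t\in[0,1)$ satisfies $\boldsymbol\alpha_1\notin S_t$.*

*(c) Among populations whose central subspace has dimension $\ell$, the subspace $S$ is identified. The disease rate is identified if and only if $\alpha_2\neq0$ and $\boldsymbol\alpha_1\notin S$.*

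Suppose that $\alpha_2\neq0$ and $\boldsymbol\alpha_1\notin S$. Using only controls, using only cases, or using any incorrect weight then gives a central subspace of dimension $\ell+1$. Hence $\pi$ is the unique minimizer of $\dim S_t$, and $\ell$ need not be known. The regression of $Y$ on $\mathbf X$ and the absolute risk (2.1) are identified along with $\pi$.

**Remark 1.** Proposition 1 of Liang et al. (2018) concerns errors that are functions of $\mathbf X^{\mathrm T}\boldsymbol\omega$ and of noise independent of $\mathbf X$. With a linear mean of slope $\boldsymbol\beta$, this gives $S\subset\mathrm{span}(\boldsymbol\beta,\boldsymbol\omega)$. If $\alpha_2\ne0$ and $\boldsymbol\alpha_1$ lies outside this plane, then in our setting their working structure identifies $\pi$ by itself, even with bounded covariates.

### 3.2. Other Data Generating Mechanisms

Neither the reduction nor the logit has to be linear.

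**Proposition 1.** *Let $Y$ be continuous on an open interval. Consider the populations in which*

$$
\mathrm{logit}\,\mathrm{pr}(D=1\mid \mathbf x,y)=u(\mathbf x)+w(y),\qquad f_\pi(y\mid\mathbf x)=g\{y\mid T(\mathbf x)\},
$$

*where $u$, $w$, $\log g$ and $T:\mathcal X\to\mathbb R^{\ell}$ are smooth, $w$ is not constant, and the Jacobian of $(T,u)$ has rank $\ell+1$ on a dense open set. Within this class, with $u,w,g,T$ and $\ell$ all unknown, $\pi$ is identified.*

For example, $T$ may consist of an unknown mean function and an unknown scale function. With no disease model at all, one false subspace remains possible.

**Proposition 2.** *Replace (2.1) by the assumption that $f_0$ and $f_1$ are positive. Suppose that $\mathrm{pr}(Y\in E\mid\mathbf X=\mathbf x)$ is real analytic in $\mathbf x$ for each Borel set $E$, and that any six distinct conditional laws of $Y$ are linearly independent. Then $S\subset S_t$ for all but at most one $t\in[0,1]$. In particular, at most two subspaces of dimension $\ell$ occur among the $S_t$.*

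Distinct normal laws are linearly independent (Yakowitz and Spragins, 1968), so Proposition 2 covers normal regressions with analytic mean and variance. The exception cannot be removed. Any two laws $Q$ and $\tilde Q$ with density ratio in $(1/2,2)$ arise as $P_{1/3}$ and $P_{2/3}$, on taking $P_0=2Q-\tilde Q$ and $P_1=2\tilde Q-Q$.

### 3.3. Estimation Algorithm

Now let $Y$ be continuous, fix $1\le\ell<p\le N$, and assume $\min(N_0,N_1)\ge N/M$. Let $\mathcal M$ be the class of populations that satisfy (2.1), have $\dim S=\ell$, and obey conditions C1–C4 of Appendix A.3 with constants $s$ and $M$. These conditions require:

- positive densities with $s\ge\ell+2$ derivatives near the origin, for projections of low dimension;
- a signal in each direction of $S$;
- a risk at the origin of at most $1/5$;
- exponential tails for $\mathbf X$.

Put $\eta=(p/N)^{1/2}$. Let $\|P-\tilde P\|_{\rm hs}$ be the largest difference between the probabilities that two laws give to a half-space. We write $P[\phi]=\int\phi\,dP$. For a constant $L$, the algorithm is as follows.

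1. Split the cases and the controls into halves, with empirical laws $\widehat P_d^{(1)}$ and $\widehat P_d^{(2)}$, $d=0,1$. Let $\mathcal C_1$ consist of the members of $\mathcal M$ with $\max_d\|P_d-\widehat P_d^{(1)}\|_{\rm hs}\le L\eta$.
2. Partition the range of $(\pi,\alpha_2)$ into squares of side $1/N$. For each square $I$ that meets $\mathcal C_1$, let $\mathcal K_I$ be the convex hull of the corresponding pairs $(f_0,f_1)$. Let $\theta_{IJ}$ be the distance between $\mathcal K_I$ and $\mathcal K_J$ in the norm $\|f_0\|_1+\|f_1\|_1$. By the Hahn–Banach theorem, choose functions with $|\phi_d^{IJ}|\le1$ such that
$$
\sum_{d=0}^1\int\phi_d^{IJ}(f_d-\tilde f_d)\ge\theta_{IJ}\quad\text{for all }(f_0,f_1)\in\mathcal K_I,\ (\tilde f_0,\tilde f_1)\in\mathcal K_J .
$$
3. Let $\mathcal C$ consist of the members of $\mathcal C_1$ with $|(P_d-\widehat P_d^{(2)})[\phi_d^{IJ}]|\le L(\log N/N)^{1/2}$ for all $d,I,J$.
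4. Let $\widehat\pi$ be the infimum of the disease rates in $\mathcal C$. Let $\widehat S$ be the central subspace of a member of $\mathcal C$ whose rate is at most $\widehat\pi+1/N$. If $\mathcal C$ is empty, choose both arbitrarily.

Thus the cases receive the least weight under which the data admit a reduction of dimension $\ell$. Should the selections fail to be measurable, probabilities below are iterated inner probabilities.

## 4. Minimax Theory

Define

$$
\rho(S,\tilde S)=\|\Pi_S-\Pi_{\tilde S}\|_{\rm op},\qquad \delta=\mathrm{dist}(\boldsymbol\alpha_1,S),\qquad \kappa=(4\ell+5)/s,
$$

$$
\xi=\min\{\eta,\ (\log N/N)^{1/2}+\eta^{2-\kappa}\}.
$$

A ratio with denominator zero is read as infinity.

**Theorem 2.** *For each $\vartheta\in(0,1)$ there are constants $L$ and $C$, depending only on $(\ell,s,M,\vartheta)$, with the following property. For every population in $\mathcal M$, with probability at least $1-\vartheta$, the set $\mathcal C$ contains that population and*

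$$
|\widehat\pi-\pi|\le C\min\Big\{\pi,\ \frac{\xi}{\delta^2|\alpha_2|}\Big\},\qquad
\rho(\widehat S,S)\le C\Big[\eta+\min\Big\{\pi\delta|\alpha_2|,\ \frac{\xi}{\delta}\Big\}\Big].
$$

The algorithm does not use $\pi$, $\delta$ or $\alpha_2$, and the bound for $\widehat S$ holds even when $\pi$ is not identified.

For $\bar\pi,\bar\delta,a\in(0,1]$, let $\mathcal M(\bar\pi,\bar\delta,a)$ be the part of $\mathcal M$ on which $\pi\le\bar\pi$, $\bar\delta/2\le\delta\le\bar\delta$ and $|\alpha_2|=a$.

**Theorem 3.** *There are $M_0$ and $c>0$, depending only on $(\ell,s)$, with the following property. If $M\ge M_0$, then for any estimators each of the events*

$$
|\widehat\pi-\pi|\ge c\min\Big\{\bar\pi,\ \frac{N^{-1/2}}{\bar\delta^{2}a}\Big\},\qquad
\rho(\widehat S,S)\ge c\Big[\eta+\min\Big\{\bar\pi\bar\delta a,\ \frac{N^{-1/2}}{\bar\delta}\Big\}\Big]
$$

*has probability at least $1/4$ under some member of $\mathcal M(\bar\pi,\bar\delta,a)$.*

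**Corollary 1.** *Let $M\geq M_0$.*

*(a) For fixed $p$, the rates in Theorem 3 are the minimax rates. Over all members of $\mathcal M$ with $\pi\le\bar\pi$, the minimax rate for $S$ is $N^{-1/2}+\bar\pi^{1/2}N^{-1/4}$.*

*(b) If $\kappa<1$ and $p\le N^{(1-\kappa)/(2-\kappa)}$, the rates in Theorem 3 are minimax up to a factor $(\log N)^{1/2}$.*

*(c) If $\bar\delta$ is bounded away from zero, the minimax rate for $S$ is $(p/N)^{1/2}$ for all $p\le N$.*

The corollary follows by comparing the two theorems. For the last claim in (a), the second term is at most $(\bar\pi N^{-1/2})^{1/2}$. This value is attained at $a=1$ and $\bar\delta^2=N^{-1/2}/\bar\pi$ when $\bar\pi\ge N^{-1/2}$; otherwise the first term dominates.

The rare disease approximation neglects a perturbation of order $\bar\pi$. For fixed $p$, the unavoidable worst-case cost of an unknown rate is the geometric mean of this quantity and the sampling error. In the range (b), that cost does not grow with $p$, apart from the logarithm.

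**Remark 2.** Suppose that $S$ and $\boldsymbol\alpha_1$ each involve at most $k$ covariates. Restrict $\mathcal M$ accordingly, use only half-spaces that involve $Y$ and at most $3k$ covariates, and take $\mathcal C=\mathcal C_1$. These half-spaces have Vapnik–Chervonenkis dimension $O\{k\log(ep/k)\}$, and they are the only ones used in Lemma 3. Theorem 2 therefore holds with $\xi=\eta=\{k\log(ep/k)/N\}^{1/2}$, and $p$ may exceed $N$.

## 5. Discussion

Under a logistic disease model, a sufficient reduction that omits the risk direction is enough to undo case-control sampling, provided that $Y$ affects risk. When the reduction contains that direction, the disease rate is lost but the subspace is not.

Several questions remain. Our estimator searches an infinite-dimensional class and uses $\ell$, $s$ and $M$. We give neither a fast implementation nor a limiting distribution. The upper and lower bounds can differ by a power of $N$ when $p$ exceeds the range in Corollary 1(b). Finally, the bound $1/5$ on baseline risk keeps the third Bernoulli cumulant strictly increasing. That property fails beyond $(3-\sqrt3)/6\approx0.211$, and we do not determine the rates there.

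## Appendix A: Technical Arguments

A tilde marks a second population. Given weights $t$ and $\tilde t$, put $F=K_{\tilde t}-K_t$. By (2.2),

$$
\log f_{\tilde t}(y\mid\mathbf x)-\log f_t(y\mid\mathbf x)=F(z)-G_0(\mathbf x)\tag{A.1}
$$

for a normalizing function $G_0$. The function $F$ is real analytic, and $F'(z)=H(z+\mathrm{logit}\,\tilde t)-H(z+\mathrm{logit}\,t)$. If $t\neq \tilde t$, then $0<|F'|\le1$ everywhere.

### A.1. Proof of Theorem 1

(a) By (A.1), $f_{\tilde t}(\cdot\mid\mathbf x)$ is determined by $\mathbf x_{S_t}$ and $\boldsymbol\alpha_1^{\mathrm T}\mathbf x$. Hence $S_{\tilde t}\subset S_t+\mathrm{span}(\boldsymbol\alpha_1)$, and the same holds with the weights exchanged. If $\alpha_2=0$, or if $(t,\tilde t)=(0,1)$, then $\boldsymbol\alpha_1^{\mathrm T}\mathbf x$ cancels on normalization.

(b) Suppose that distinct $t,\tilde t<1$ both qualify. Choose $\mathbf v\perp S_t$ and $\tilde{\mathbf v}\perp S_{\tilde t}$ with $\boldsymbol\alpha_1^{\mathrm T}\mathbf v=\boldsymbol\alpha_1^{\mathrm T}\tilde{\mathbf v}=1$. Choose $y_1\ne y_2$ at which (A.1) holds for almost every $\mathbf x$, and put

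$$
\Psi(u)=F(u+\alpha_2y_1)-F(u+\alpha_2y_2).
$$

Almost everywhere, $\Psi(\alpha_0+\boldsymbol\alpha_1^{\mathrm T}\mathbf x)$ is a function of $\mathbf x_{S_t}$ plus a function of $\mathbf x_{S_{\tilde t}}$. Differencing along $h\mathbf v$ and then along $h\tilde{\mathbf v}$ removes both. By continuity,

$$
\Psi(u+2h)-2\Psi(u+h)+\Psi(u)=0
$$

for all small $h$ and all $u$ in an interval.

Thus the analytic function $\Psi$ is affine. It is bounded because $|F'|\le1$. It tends to zero at $-\infty$ because $F$ has a finite limit there. Hence $\Psi=0$, which contradicts the strict monotonicity of $F$.

(c) If $\alpha_2=0$, all the $S_t$ coincide. Otherwise (a) and (b) show that all $S_t$ with $t<1$ equal $S+\mathrm{span}(\boldsymbol\alpha_1)$, except for at most one, whose dimension is smaller by one. In both cases $\dim S_t$ determines $S_t$. It determines $t$ exactly when $t$ is the exceptional weight. □

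### A.2. Proofs of Propositions 1 and 2

*Proposition 1.* Suppose that $t\neq\tilde t$ are both compatible with the data, with reductions $T$ and $\tilde T$. The two populations share $u$ and $w$ up to constants. Equation (A.1) holds with $z=u(\mathbf x)+w(y)+\text{constant}$, so

$$
\partial_y\log\tilde g\{y\mid\tilde T(\mathbf x)\}=\partial_y\log g\{y\mid T(\mathbf x)\}+F'(z)w'(y).
$$

Take $\mathbf x_0$ in both dense open sets. The implicit function theorem gives points $\mathbf x_r$ in both sets, for all small $r$, with $T(\mathbf x_r)=T(\mathbf x_0)$ and $u(\mathbf x_r)=u(\mathbf x_0)+r$.

At $\mathbf x_r$, differentiate the display along a direction in which $\tilde T$ has derivative zero and $u$ has derivative one. This shows that $y\mapsto F''\{z(\mathbf x_0,y)+r\}w'(y)$ lies in the span of the $\ell$ functions $\partial_{T_j}\partial_y\log g\{y\mid T(\mathbf x_0)\}$. That span does not depend on $r$.

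Since $w$ is not constant, $\ell+1$ distinct translates of $F''$ satisfy a nontrivial relation $\sum_jc_jF''(\cdot+r_j)=0$ on an interval. By analyticity the relation holds on $\mathbb R$. Now $F''$ is integrable and nonzero, so its Fourier transform is nonzero on an interval. There $\sum_jc_je^{i\omega r_j}=0$, which forces all $c_j=0$, a contradiction. □

*Proposition 2.* Suppose that $t\ne\tilde t$, that $\mathbf v\perp S_t$ and $\tilde{\mathbf v}\perp S_{\tilde t}$, and that neither vector is orthogonal to $S$. Since $f_\pi$ is a linear combination of $f_t$ and $f_{\tilde t}$, the density $f_\pi(\cdot\mid\mathbf x)$ lies in the span of $f_t(\cdot\mid\mathbf x)$ and $f_{\tilde t}(\cdot\mid\mathbf x)$ for almost every $\mathbf x$.

Consider the six points $\mathbf x+h_i\mathbf v+\tilde h_j\tilde{\mathbf v}$, with $i\le2$ and $j\le3$. At these points the conditional density under $P_t$ depends only on $j$, and that under $P_{\tilde t}$ only on $i$. For almost every $\mathbf x$ and almost all small steps, the six population laws therefore span at most five dimensions, so two of them coincide.

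Some fixed pair then coincides on a set of positive measure, and hence identically by analyticity. The conditional law is thus constant along $\mathbf v$ or along $\tilde{\mathbf v}$. That vector is orthogonal to $S$, a contradiction. □

### A.3. Regularity Conditions

Put $s_0=\ell+2$, and let $s\ge s_0$ be an integer. The origin serves as a fixed reference point, and all balls are centered there.

**C1.** For $d=0,1$ and every subspace $V$ of dimension at most $2\ell+1$, the vectors $\mathbf X_V$ and $(\mathbf X_V,Y)$ have densities $f^X_{d,V}$ and $f_{d,V}$ under $P_d$. On the open unit ball these are at least $1/M$ and have $C^s$ norm at most $M$.

**C2.** Let $G=\log f_{\pi,S}$ be the population log density of $(\mathbf X_S,Y)$. For each unit vector $\mathbf v\in S$, we have $|\partial_{\mathbf v}\partial_yG|\ge1/M$ somewhere in the ball of radius $1/4$.

**C3.** $H(\alpha_c)\le1/5$.

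**C4.** $P_d[\exp(|\mathbf e^{\mathrm T}\mathbf X|/M)]\le M$ for $d=0,1$ and every unit vector $\mathbf e$.

Conditions C1 and C4 pass to mixtures. If $\boldsymbol\alpha_1\in V$, then $e^z=f_{1,V}/f_{0,V}$, so C1 also bounds $\alpha_0$, $|\boldsymbol\alpha_1|$ and $\alpha_2$.

In Sections A.4 and A.5, the notation $\lesssim$ hides constants that depend only on $(\ell,s,M,L)$. We take $\eta$ to be smaller than a constant of the same kind. Note that $1/N\le\eta^2$.

### A.4. Lemmas

The first lemma uses Radon inversion, as in Ongie et al. (2020).

**Lemma 1.** *Let $\|P-\tilde P\|_{\rm hs}\le\epsilon\le1/2$, let $A:\mathbb R^{p+1}\to\mathbb R^q$ be linear, and let $\|\psi\|_{C^{s_0}}\le1$.*

*(a) If $q\le2\ell+3$ and $\psi$ is supported in the ball of radius 2, then $|(P-\tilde P)[\psi\circ A]|\lesssim\epsilon$.*

*(b) If $q\le2\ell+2$, $\psi$ is supported in the unit ball, and both laws satisfy the bound in C4, then $|(P-\tilde P)[(\psi\circ A)\,\mathbf e^{\mathrm T}\mathbf X]|\lesssim\epsilon\log(1/\epsilon)$ for every unit vector $\mathbf e$.*

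*Proof.* By mollification we may take $\psi$ to be infinitely differentiable. Fourier inversion in polar coordinates gives $\psi(\mathbf u)=\int_{|\boldsymbol\theta|=1}h_{\boldsymbol\theta}(\boldsymbol\theta^{\mathrm T}\mathbf u)\,d\boldsymbol\theta$, where

$$
h_{\boldsymbol\theta}(b)=c_q\int_{\mathbb R}|r|^{q-1}\widehat\psi(r\boldsymbol\theta)e^{irb}\,dr .
$$

Integration by parts bounds the quantity in (a) by $\epsilon\int\|h_{\boldsymbol\theta}'\|_1\,d\boldsymbol\theta$. Since $\|h'\|_1\lesssim\|(1+|b|)h'\|_2$, Plancherel's identity gives

$$
\Big(\int\|h_{\boldsymbol\theta}'\|_1\,d\boldsymbol\theta\Big)^2\lesssim\int(1+|\boldsymbol\omega|)^{q+1}\big(|\widehat\psi|^2+|\nabla\widehat\psi|^2\big)\,d\boldsymbol\omega\lesssim1 .
$$

The last step uses $q+1\le2s_0$ and the bounded support of $\psi$.

For (b), append to $A$ the coordinate $u=\mathbf e^{\mathrm T}\mathbf x/R$. Apply (a) to $\psi\cdot u\chi(u)$, where $\chi$ is a smooth cutoff supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. With C4, this bounds the quantity in (b) by a multiple of $R\epsilon+e^{-R/(4M)}$. Take $R=4M\log(1/\epsilon)$. □

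For a function $h$ on $V\times\mathbb R$, with $\dim V\le2\ell+1$, let $\|h\|_*$ be the supremum of $|\int\psi h|$ over all $\psi$ supported in the ball of radius $1/2$ with $\|\psi\|_{C^{s_0}}\le1$. We use two facts.

**(W1)** If $h_1$ and $h_2$ are bounded in $C^{s_0}$ and bounded away from zero, then $\|\log h_1-\log h_2\|_*\lesssim\|h_1-h_2\|_*$. To see this, absorb the factor $\int_0^1\{uh_1+(1-u)h_2\}^{-1}du$ into $\psi$.

**(W2)** Let $\partial$ be a product of at most three derivatives along unit vectors, and suppose that $\partial h=\nu k+b$ for a scalar $\nu$. If $k$ has Lipschitz constant $\lesssim1$, and $|k|\gtrsim1$ at a point of the ball of radius $1/4$, then $|\nu|\lesssim\|h\|_*+\|b\|_\infty$. To see this, integrate against a nonnegative bump of small fixed radius about that point.

**Lemma 2.** *Suppose that $z$ has coefficients $\lesssim1$, and that $K_t'(\alpha_0)$ and $K_{\tilde t}'(\alpha_0)$ are at most $0.21$. Let $V\supset S+\tilde S+\mathrm{span}(\boldsymbol\alpha_1)$, and let*

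$$
h=G_0(\mathbf x)+G(\mathbf x_S,y)-\tilde G(\mathbf x_{\tilde S},y)+F(z)\tag{A.2}
$$

*for bounded functions $G_0,G,\tilde G$. Then*

$$
\mathrm{dist}(\boldsymbol\alpha_1,S)\,\mathrm{dist}(\boldsymbol\alpha_1,\tilde S)\,|\alpha_2|\,|t-\tilde t|\lesssim\|h\|_* .
$$

*Proof.* We may assume that the left side is positive. Let $\mathbf v$ and $\tilde{\mathbf v}$ be the unit vectors along the components of $\boldsymbol\alpha_1$ orthogonal to $S$ and to $\tilde S$. In the sense of distributions,

$$
\partial_{\mathbf v}\partial_{\tilde{\mathbf v}}\partial_yh=\mathrm{dist}(\boldsymbol\alpha_1,S)\,\mathrm{dist}(\boldsymbol\alpha_1,\tilde S)\,\alpha_2F'''(z).
$$

Put $\tau=K_t'(\alpha_0)$. Then $K_t'''(\alpha_0)=\tau(1-\tau)(1-2\tau)$, whose derivative in $\tau$ exceeds $0.004$ on $[0,0.21]$. Also $d\tau/dt\gtrsim1$. Hence $|F'''(\alpha_0)|\gtrsim|t-\tilde t|$.

Because $K$ is smooth in $(t,z)$, all derivatives of $F$ are $O(|t-\tilde t|)$ on bounded sets. Now apply (W2). □

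Call two members of $\mathcal M$ *close* if $\max_d\|P_d-\tilde P_d\|_{\rm hs}\le2L\eta$. Any two members of $\mathcal C_1$ are close.

**Lemma 3.** *Consider two close populations, and put $\tilde\delta=\mathrm{dist}(\boldsymbol\alpha_1,\tilde S)$. Then*

*(a) the coefficients of $z$ and $\tilde z$ differ by $O(\eta)$;*

*(b) $\rho(S,\tilde S)\lesssim\eta+\min(\delta,\tilde\delta)\,|\alpha_2|\,|\pi-\tilde\pi|$;*

*(c) $\delta\lesssim\tilde\delta+\eta$;*

*(d) $\delta^2|\alpha_2|\,|\pi-\tilde\pi|\lesssim\eta$.*

*Proof.* On $V=\mathrm{span}(\boldsymbol\alpha_1,\tilde{\boldsymbol\alpha}_1)$ we have $z=\log f_{1,V}-\log f_{0,V}$, and likewise for $\tilde z$. Lemma 1 and (W1) give $\|z-\tilde z\|_*\lesssim\eta$. Norms on affine functions in a bounded dimension are equivalent, which proves (a).

Next take $V=S+\tilde S+\mathrm{span}(\boldsymbol\alpha_1)$ and $(t,\tilde t)=(\pi,\tilde\pi)$. Since $\boldsymbol\alpha_1\in V$, we have $f_{\tilde\pi,V}=f_{\pi,V}e^{F(z)}$. Therefore

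$$
h=\log f_{\tilde\pi,V}-\log\tilde f_{\tilde\pi,V}
$$

has the form (A.2), with $G$ and $\tilde G$ as in C2. Lemma 1 and (W1) give $\|h\|_*\lesssim\eta$.

For a unit vector $\mathbf v\in V$ orthogonal to $\tilde S$,

$$
\partial_{\mathbf v}\partial_yh=\partial_{\mathbf v_S}\partial_yG+(\boldsymbol\alpha_1^{\mathrm T}\mathbf v)\alpha_2F''(z).
$$

By C2 and (W2), $|\mathbf v_S|\lesssim\eta+\tilde\delta|\alpha_2||\pi-\tilde\pi|$. The supremum of $|\mathbf v_S|$ over such $\mathbf v$ is $\rho(S,\tilde S)$, because the two subspaces have equal dimension. Taking $\mathbf v\perp S$ instead, and using C2 for $\tilde G$, gives the same bound with $\delta$ in place of $\tilde\delta$. This proves (b).

Part (c) follows from (b) and $\delta\le\tilde\delta+|\boldsymbol\alpha_1|\rho(S,\tilde S)$.

Finally, C3 and (a) give $K_\pi'(\alpha_0)\le1/5$ and $K'_{\tilde\pi}(\alpha_0)\le1/5+O(\eta)\le0.21$. Lemma 2 yields $\delta\tilde\delta|\alpha_2||\pi-\tilde\pi|\lesssim\eta$. Together with (c), this proves (d). □

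The next lemma shows that an average of close populations nearly belongs to the model.

**Lemma 4.** *Let $\kappa<1$. Let $Q_1,\dots,Q_n\in\mathcal M$ be pairwise close, with disease rates within $1/N$ of the rate $t$ of $Q_1$. Let bars denote averages with weights $\lambda_i\ge0$ that sum to one.*

*(a) If $\bar{\boldsymbol\alpha}_1\in V$, then $\|\bar f_{1,V}-e^{\bar z}\bar f_{0,V}\|_*\lesssim\eta^{2-\kappa}$.*

*(b) There is an $\ell$-dimensional subspace $\bar S$ within $O(\eta)$ of the central subspace of $Q_1$, and a function $\bar g(\mathbf x_{\bar S},y)$, such that for every $V\supset\bar S$,*

$$
\|\bar f_{t,V}-\bar f^X_{t,V}\,\bar g\|_*\lesssim\eta^{2-\kappa}.
$$

*On the ball of radius $3/4$, $\bar g$ is bounded in $C^{s_0}$ and bounded away from zero.*

*Proof.* Let $\psi$ be a test function in the definition of $\|\cdot\|_*$.

(a) On the support of $\psi$, the function $\bar z$ is bounded. By Lemma 3(a), we also have $|z_i-\bar z|\lesssim\eta(1+|\mathbf e_i^{\mathrm T}\mathbf x|)$ there, for a unit vector $\mathbf e_i$. Expanding the exponential and using C4,

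$$
P_1^{(i)}[\psi]=P_0^{(i)}[\psi e^{\bar z}]+P_0^{(i)}[\psi e^{\bar z}(z_i-\bar z)]+O(\eta^2).
$$

By Lemma 1, replacing $P_0^{(i)}$ by $P_0^{(1)}$ in the middle term costs $O\{\eta^2\log(1/\eta)\}$. After this replacement, that term averages to zero.

(b) By Lemma 3(b), the central subspaces have orthonormal bases $B_i$ with $\|B_i-B_1\|\lesssim\eta$. Let $\bar S$ be the column space of $\bar B$, and put $\Gamma_i=B_i-\bar B$. Then $\|\bar B\|\le1$ and $\sum_i\lambda_i\Gamma_i=0$. Let $g_i(y\mid\mathbf u)$ be the conditional density of $Y$ given $B_i^{\mathrm T}\mathbf X=\mathbf u$ under $Q_i$. We first show that

$$
\|g_i-g_1\|_{C^{s_0}}\lesssim\eta^{1-\kappa}\quad\text{on the ball of radius }3/4.\tag{A.3}
$$

Let $W$ be the span of the columns of $B_i$ and $B_1$. Let $h$ be the difference between the densities under $Q_i$ and $Q_1$ of either $\mathbf X_W$ or $(\mathbf X_W,Y)$. Its domain has dimension $q\le2\ell+1$. Convolve $h$ with a smooth, compactly supported kernel of order $s$ and small bandwidth $b$. By C1 and Lemma 1(a), on the ball of radius $3/4$,

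$$
\|h\|_{C^{s_0}}\lesssim b^{s-s_0}+\eta b^{-2s_0-q}.
$$

Take $b=\eta^{1/(s+s_0+q)}$. Since $2s_0+q\le4\ell+5$, the right side is $O(\eta^{1-\kappa})$.

Taking ratios gives the same bound for $g_i(y\mid B_i^{\mathrm T}\mathbf x)-g_1(y\mid B_1^{\mathrm T}\mathbf x)$. Set $\mathbf x=B_1\mathbf u$ and use $\|B_i^{\mathrm T}B_1-I\|\lesssim\eta$ to obtain (A.3).

Now put $\bar g=\sum_i\lambda_ig_i(y\mid\bar B^{\mathrm T}\mathbf x)$, and for $\mathbf x\in V$ define

$$
\psi_i(\mathbf x)=\int\psi(\mathbf x,y)g_i(y\mid\bar B^{\mathrm T}\mathbf x)\,dy,\qquad
\dot\psi_i(\mathbf x)=\int\psi(\mathbf x,y)\nabla_{\mathbf u}g_i(y\mid\bar B^{\mathrm T}\mathbf x)\,dy .
$$

For every $\mathbf x\in\mathbb R^p$,

$$
\int\psi(\mathbf x_V,y)g_i(y\mid B_i^{\mathrm T}\mathbf x)\,dy=\psi_i(\mathbf x_V)+\dot\psi_i(\mathbf x_V)^{\mathrm T}\Gamma_i^{\mathrm T}\mathbf x+O(|\Gamma_i^{\mathrm T}\mathbf x|^2).
$$

If $|\Gamma_i^{\mathrm T}\mathbf x|\le1/4$, this is Taylor's theorem. Otherwise it holds because each explicit term is $O(1+|\Gamma_i^{\mathrm T}\mathbf x|)$. Integrating and using C4,

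$$
Q_i[\psi]=Q_i[\psi_i]+Q_i[\dot\psi_i^{\mathrm T}\Gamma_i^{\mathrm T}\mathbf X]+O(\eta^2).
$$

In the middle term, replace $\dot\psi_i$ by $\dot\psi_1$ using (A.3), and then $Q_i$ by $Q_1$ using Lemma 1(b). The total cost is $O(\eta^{2-\kappa})$, and the resulting term averages to zero.

For the first term, put $\psi_\circ=\sum_i\lambda_i\psi_i$. By (A.3) and Lemma 1(a),

$$
\sum_i\lambda_iQ_i[\psi_i]-\bar Q[\psi_\circ]=\sum_i\lambda_i(Q_i-Q_1)[\psi_i-\psi_\circ]=O(\eta^{2-\kappa}).
$$

Hence $\bar Q[\psi]=\bar Q[\psi_\circ]+O(\eta^{2-\kappa})$. The law of $(\mathbf X,Y)$ under $\bar Q$ is within $2/N$ of $\bar P_t$ in $L^1$, and $\bar P_t[\psi_\circ]=\int\psi\bar f^X_{t,V}\bar g$. This proves (b). □

### A.5. Proof of Theorem 2

Half-spaces in $\mathbb R^{p+1}$ have Vapnik–Chervonenkis dimension $p+2$. Therefore $E\|\widehat P_d^{(1)}-P_d\|_{\rm hs}\le C\eta$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Given the first half of the sample, step 3 involves $O(N^4)$ fixed bounded functions.

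For large $L$, Markov's and Hoeffding's inequalities show that the true population $Q$ lies in $\mathcal C$ with probability at least $1-\vartheta$. We work on this event. Then $\widehat\pi\le\pi$, so $|\widehat\pi-\pi|\le\pi$. The other bounds are trivial if $\eta$ exceeds a constant, so we take $\eta$ to be small.

We claim that every $\tilde Q\in\mathcal C$ satisfies

$$
\delta^2|\alpha_2|\,|\pi-\tilde\pi|\lesssim\xi.\tag{A.4}
$$

By Lemma 3(d), it suffices to prove this when $\kappa<1$, with $\xi$ replaced by $\xi_1=(\log N/N)^{1/2}+\eta^{2-\kappa}$. We may also assume that $\delta$ exceeds a large multiple of $\eta$, since otherwise the left side is $O(\eta^2)$.

Let $I$ and $J$ be the squares containing $Q$ and $\tilde Q$. Both populations pass step 3, so $\theta_{IJ}\le4L(\log N/N)^{1/2}$. Choose finite mixtures $(\bar f_0,\bar f_1)\in\mathcal K_I$ and $(f_0^\dagger,f_1^\dagger)\in\mathcal K_J$ at distance at most $\theta_{IJ}+1/N$.

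Apply Lemma 4 to each mixture, including $Q$ or $\tilde Q$ as its first member, with weight zero if necessary. This gives $(\bar S,\bar g)$ and $(S^\dagger,g^\dagger)$. Take $V=\bar S+S^\dagger+\mathrm{span}(\bar{\boldsymbol\alpha}_1)$ and $F=K_{\tilde\pi}-K_\pi$.

Write $\approx$ for equality up to $O(\xi_1)$ in $\|\cdot\|_*$. Lemma 4(a) and (W1) give $\log\bar f_{t,V}\approx\log\bar f_{0,V}+K_t(\bar z)$ for every $t$. Combining this with Lemma 4(b) and the closeness of the two mixtures,

$$
\begin{aligned}
\log(\bar f^X_{\pi,V}\,\bar g)+F(\bar z)
&\approx\log\bar f_{\pi,V}+F(\bar z)
\approx\log\bar f_{\tilde\pi,V}\\
&\approx\log f^\dagger_{\tilde\pi,V}
\approx\log(f^{\dagger X}_{\tilde\pi,V}\,g^\dagger).
\end{aligned}
$$

The difference between the two ends has the form (A.2). The risk condition of Lemma 2 holds by C3 and Lemma 3(a). Therefore

$$
\mathrm{dist}(\bar{\boldsymbol\alpha}_1,\bar S)\,\mathrm{dist}(\bar{\boldsymbol\alpha}_1,S^\dagger)\,|\bar\alpha_2|\,|\pi-\tilde\pi|\lesssim\xi_1 .
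$$

The two distances are $\delta+O(\eta)$ and $\tilde\delta+O(\eta)$. By Lemma 3(c), both are $\gtrsim\delta$. Moreover $|\bar\alpha_2-\alpha_2|\le1/N$, by the choice of the squares. This proves (A.4), and with it the bound for $\widehat\pi$.

The population that defines $\widehat S$ satisfies (A.4) and $|\tilde\pi-\pi|\le\pi+1/N$. Lemma 3(b) now gives the bound for $\widehat S$. □

### A.6. Proof of Theorem 3

Constants here depend only on $(\ell,s)$. Let $\varphi_p$ be the standard normal density on $\mathbb R^p$, and put

$$
w=x_{\ell+1},\qquad \zeta=\bar\delta w+ay,\qquad \Lambda_0=\sum_{j=2}^\ell x_jy^j .
$$

We use populations with density proportional to $\varphi_p(\mathbf x)e^{\Lambda(\mathbf x,y)}$ on $\mathbb R^p\times(-1,1)$, and with disease risk $H(\mathrm{logit}\,\tau+\zeta)$. Then

$$
f_d\propto\varphi_p\exp\{\Lambda-K_\tau(\zeta)+d\zeta\},\qquad
\mathrm{logit}\,\pi=\mathrm{logit}\,\tau+\log P_0[e^\zeta].\tag{A.5}
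$$

*Two nearly indistinguishable populations.* Let $\tau=c_0\bar\pi$ and $\tilde\tau=\tau+\Delta$, where $0<\Delta\le\tau$ and $c_0\le1/10$ is small. In this section put $F=K_{\tilde\tau}-K_\tau$.

We have $F(0)=0$, and every derivative of $F$ is bounded. Since $|H^{(j)}(u)|\le Ce^u$, the mean value theorem also gives $|F^{(j)}(u)|\le C\Delta e^{|u|}$ for $j\ge1$. Set

$$
h(y)=\frac{F'(ay)-F'(0)}{a\Delta},\qquad r=\bar\delta a\Delta .
$$

The function $h$ and its derivatives are uniformly bounded on $(-1,1)$, and $h'(0)=1-\tau-\tilde\tau\ge3/5$. Use the baseline risks $\tau$ and $\tilde\tau$ with, respectively,

$$
\Lambda=x_1h(y)+\Lambda_0,\qquad
\tilde\Lambda=(x_1+rw)h(y)+\Lambda_0+F(ay)+F(\bar\delta w).
$$

We check that both populations lie in $\mathcal M(\bar\pi,\bar\delta,a)$. Each exponent in (A.5) depends on $\mathbf x$ through at most $\ell+1$ linear forms. It and its derivatives grow at most linearly in those forms, with uniform constants.

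Up to normalization, $f_{d,V}$ is the standard normal density on $V$ times the expectation of the exponential over a standard normal vector in $V^\perp$. Jensen's inequality bounds this from below, and Gaussian integrability bounds its derivatives. Integrating over $y$ gives the same bounds for $f^X_{d,V}$. Thus C1 holds for large $M$, uniformly in $p$. Condition C4 follows from the Cauchy–Schwarz inequality.

For C2, consider $v_1h'(y)+\sum_{j\ge2}jv_jy^{j-1}$ with $|\mathbf v|=1$. Its supremum over $|y|<1/4$ is bounded away from zero: use $y=0$ unless $v_1$ is small, and the polynomial part otherwise. This gives C2 for both populations. With $\mathbf e_j$ denoting the coordinate vectors, it also shows that

$$
S=\mathrm{span}(\mathbf e_1,\dots,\mathbf e_\ell),\qquad
\tilde S=\mathrm{span}(\mathbf e_1+r\mathbf e_{\ell+1},\mathbf e_2,\dots,\mathbf e_\ell).
$$

Hence $\rho(S,\tilde S)\ge r/2$, and the distance of $\boldsymbol\alpha_1=\bar\delta\mathbf e_{\ell+1}$ from each subspace lies in $[\bar\delta/2,\bar\delta]$. Condition C3 holds by construction. By (A.5), both disease rates are of order $\tau$, and so are at most $\bar\pi$ when $c_0$ is small.

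Next, $\tilde\Lambda-\Lambda=F(\zeta)-R$, where

$$
R=\int_0^{ay}\!\!\int_0^{\bar\delta w}(\bar\delta w-u_1)F'''(u_1+u_2)\,du_1\,du_2 .
$$

By (A.5), $\tilde f_d\propto f_de^{-R}$ for both $d$. The remainder satisfies

$$
|R|\le C\Delta a\bar\delta^2w^2e^{|w|},\qquad |R|\le C(1+|w|).
$$

The Hellinger distance between $P_d$ and $\tilde P_d$ is at most $2\{P_d[(e^{-R/2}-1)^2]\}^{1/2}$, which is therefore at most $C\Delta a\bar\delta^2$.

The same bounds show that $\log\tilde P_0[e^\zeta]-\log P_0[e^\zeta]=O(\Delta)$. On the other hand, $\mathrm{logit}\,\tilde\tau-\mathrm{logit}\,\tau\ge\Delta/(2\tau)$. For small $c_0$, (A.5) then gives $\tilde\pi-\pi\ge c\Delta$.

Choose $\Delta=c_1\min\{\bar\pi,N^{-1/2}/(a\bar\delta^2)\}$ with $c_1$ small. The laws of the two full samples are then within $1/2$ in total variation. Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) gives the bound for $\pi$ and the second term of the bound for $S$.

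*The term $\eta$.* Keep $\tau=c_0\bar\pi$, and now let $r=c_1\eta$. Take

$$
\Lambda_{\mathbf b}=(x_1+r\,\mathbf b^{\mathrm T}\mathbf x)y+\Lambda_0,
$$

with $\mathbf b$ in the unit ball of $\mathrm{span}(\mathbf e_{\ell+1},\dots,\mathbf e_p)$. The preceding checks place all these populations in $\mathcal M(\bar\pi,\bar\delta,a)$.

The ball contains at least $8^{p-\ell}$ points separated by $1/8$. The corresponding central subspaces are separated by $cr$. For each $d$, the laws $P_d$ form an exponential family in $r\mathbf b$, whose sufficient statistic has uniformly bounded covariance.

Kullback–Leibler divergences between full samples are therefore at most $CNr^2\le Cc_1^2(\ell+1)(p-\ell)$. For small $c_1$, Fano's inequality (Tsybakov, 2009, Chapter 2) gives an error of order $\eta$ with probability at least $1/2$. The larger of the two lower bounds for $S$ is at least half their sum, which completes the proof. □
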